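# Quantized Control of Bioreactors in Series: The Exponential Cost of a Single Gas Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mairet and Gouzé showed that a few quantized readings of the gas flow can globally stabilize a bistable, perfectly mixed bioreactor. We determine what happens when the reactor consists of $m$ equal tanks in series and only their total gas flow is read. We assume Haldane growth without mortality, and a target dilution rate $D^*$ in the bistable range, below the rate of maximal one-tank productivity. We characterize the stabilizing laws whose dilution increases with the reading, apart from one borderline rate. We then compute the least number of regions over all static laws. It is asymptotic to $C\rho^m/m$, with explicit $C$ and $\rho$. For the parameters of Mairet and Gouzé, $\rho\approx146$: one tank needs three regions, and four tanks need more than 96,000. If the dilution never exceeds $D^*$, two further limits hold. Every stabilizing static law takes exponentially long to recover from an upset of the first tank. Moreover, the largest overlap between regions that a deterministic sampled-data controller can tolerate, even with unlimited memory, is exponentially small; we find it up to a constant factor.

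## I. Introduction

A bioreactor with substrate inhibition is bistable at high dilution rates, so feedback is needed to prevent washout. The gas flow is easy to measure, and it is a classical basis for such feedback [2]. Mairet and Gouzé [1] proved that a coarse reading of it is enough. They assign one dilution rate to each measurement region, in such a way that the region lies between the outputs of the saddle and of the stable equilibrium for that rate. Four regions, with boundaries uncertain by 10%, stabilize their example of anaerobic digestion. They propose extending the approach to other systems.

Their model is perfectly mixed. The simplest departure from this assumption is a chain of $m$ stirred tanks, which is both a standard model of incomplete mixing [3] and a way to obtain a cleaner effluent. When the tanks share a gas collector, only the total gas flow is known. The difficulty is then that, if the first tank is inhibited, the following tanks consume the substrate it leaves, and the total hardly changes. The failure still matters: in the example of [1], losing the first tank multiplies the effluent substrate concentration by about 80.

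We show that the method of [1] extends to every $m$, and that its cost is necessarily exponential. For equal tanks and the set points considered in [1, Sec. V], we prove the following.

- The conditions of [1], written for the equilibria of the chain, are sufficient for global stabilization by an increasing law. They are also necessary, apart from one borderline rate (Proposition 1).
- The least number $N_m$ of regions, over all static laws, is given by a scalar recursion and is asymptotic to $C\rho^m/m$ (Proposition 2).
- Stabilizing static laws with $u\le D^*$ have exponentially long recovery times, whatever their number of regions (Proposition 3).
- For deterministic sampled-data controllers with $u\le D^*$, the tolerable overlap is exponentially small. Our upper and lower bounds have the same order (Proposition 4).

Chains of chemostats have been studied at constant flow, for their performance [4], [5] and for their multiple stable equilibria [6]–[8]. The existence of equilibria with washed-out upstream tanks is known from that literature. Global stability has also been obtained by adding a buffer tank [9], and mortality is known to obstruct feedback stabilization of a single tank in some cases [10]. Coarsest quantizers and minimal numbers of bits are known for linear plants [11], [12]. We know of no earlier lower bound, or global stabilization result, for a chain controlled from its quantized total gas flow.

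The staircase law and the form of its conditions come from [1]. The proof there rests on the monotonicity of the output along planar trajectories. In dimension $2m$ we use instead a minimum principle for local residence times, of the kind familiar in consensus problems [13].

Section II presents the model, and Section III studies it in open loop. Section IV characterizes the stabilizing laws. Section V establishes the three limits and evaluates them on the example of [1]. Technical proofs are in the Appendix.

## II. Framework

### A. Model presentation

Tank $j=1,\dots,m$ contains substrate $s_j$ and biomass $x_j$. After scaling the two yield coefficients $k,\alpha$ of [1] to one, the model is

$$
\begin{aligned}
\dot s_j&=u\,(s_{j-1}-s_j)-\mu(s_j)x_j,\\
\dot x_j&=u\,(x_{j-1}-x_j)+\mu(s_j)x_j,
\end{aligned}
\qquad y=\sum_{j=1}^m\mu(s_j)x_j, \tag{1}
$$

with $s_0=s_{in}$ and $x_0=0$. The input $u$ is the flow divided by the volume of one tank. We write $\xi$ for the state. The growth rate is

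$$\mu(s)=\frac{\bar\mu s}{k_S+s+s^2/k_I}.$$

It is increasing and concave up to $\bar s=\sqrt{k_Sk_I}$, and decreasing afterwards. We assume $\bar s<s_{in}$. The roots of $\mu(s)=D$ are denoted $s_a(D)\le\bar s\le s_b(D)$.

Let $\phi(s)=\mu(s)(s_{in}-s)$. This function is strictly concave on $[0,\bar s]$, decreasing on $[\bar s,s_{in}]$, and maximal at some $s^\diamond<\bar s$. It therefore lies below its tangents of nonnegative slope:

$$\phi(s)<\phi(p)+\phi'(p)(s-p)\qquad(0\le p\le s^\diamond,\ s\ge0,\ s\ne p). \tag{2}$$

As in [1, Sec. V], the target dilution rate satisfies throughout

$$D_w:=\mu(s_{in})<D^*<\mu(s^\diamond). \tag{3}$$

Writing $s_a^*=s_a(D^*)$ and $s_b^*=s_b(D^*)$, we have $s_a^*<s^\diamond<\bar s<s_b^*<s_{in}$. All parameters, including $D^*$, remain fixed when $m$ varies.

### B. Quantized measurements

The sensor has $n$ regions, given by closed intervals $I_i=[\underline y_i,\overline y_i]$ with

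$$0=\underline y_1<\dots<\underline y_n,\qquad \underline y_{i+1}\le\overline y_i,\qquad \overline y_n=+\infty .$$

It may return any index $i$ such that $y\in I_i$. The numbers $\overline y_i-\underline y_{i+1}$ are the *overlaps*. This covers both the perfect and the uncertain measurements of [1].

### C. Quantized control

A *static law* assigns a rate $D_i>0$ to each region. The rates need not be ordered. Following [1], we understand solutions in the sense of Filippov [14]: they are the solutions of (1) with a measurable input satisfying

$$u(t)\in U(y(t)),\qquad U(y)=\operatorname{co}\{D_i: y\in I_i\}.$$

Note that $U(y')\subset U(y)$ for all $y'$ close enough to $y$.

The target $\xi^*$ is the equilibrium for $u=D^*$ with $s_1=s_a^*$, described below. A law is *stabilizing* if $\xi^*$ is Lyapunov stable and attracts every solution starting in the open positive orthant.

## III. Model analysis in open loop

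### A. Equilibria

For $0<D\le\mu(\bar s)$, the function $p\mapsto p+\phi(p)/D$ has derivative

$$1-\frac{\mu(p)}D+\frac{\mu'(p)(s_{in}-p)}D>0\qquad\text{on }[0,s_a(D)).$$

It maps $[0,s_a(D)]$ onto $[0,s_{in}]$. Let $T_D$ be its inverse. Then $T_D(s)$ is continuous in $(D,s)$, increasing in $s$, and nondecreasing in $D$. Also $0<T_D(s)<s$ for $s>0$.

For $0<\sigma\le s_{in}$ and $D=\mu(\sigma)$, the point

$$E(\sigma):\qquad s_j=T_D^{\,j-1}(\sigma),\quad x_j=s_{in}-s_j$$

is an equilibrium for $u=D$. It lies in the open orthant when $\sigma<s_{in}$. Its output is

$$P(\sigma)=\sum_j\phi(s_j)=D(s_{in}-s_m).$$

Two branches matter:

$$
\begin{aligned}
a_j(D)&=T_D^{\,j}(s_{in})=T_D^{\,j-1}(s_a(D)), & y_a(D)&=D\,(s_{in}-a_m(D)), & &0<D\le\mu(s^\diamond),\\
b_j(D)&=T_D^{\,j-1}(s_b(D)), & y_b(D)&=D\,(s_{in}-b_m(D)), & &D_w\le D\le D^*.
\end{aligned}
$$

With $a_0=s_{in}$, we have $a_j<b_j\le a_{j-1}$. In particular $0\le y_b<y_a$.

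We put $\xi^*=E(s_a^*)$, $a_j^*=a_j(D^*)$ and $y^*=y_a(D^*)$. For $u=D^*$, the point $\xi^*$ is locally exponentially stable. Indeed, in the variables $z_j=s_j+x_j$ and $s_j$, the Jacobian is triangular with diagonal entries $-D^*$ and $-D^*-\phi'(a_j^*)$.

**Lemma 1.** *The functions $y_a$ and $y_b$ are continuous and strictly increasing, and $y_a(0^+)=0$.*

*Proof.* See Appendix. ∎

### B. Time-varying dilution

Below, $o(1)$ denotes a term tending to zero as $t\to\infty$. Differential inequalities hold almost everywhere.

**Lemma 2.** *Let $u$ be measurable, with $0<\underline D\le u\le D^*$, and consider a solution starting in the open orthant.*

1. *The solution is bounded and $s_j+x_j\to s_{in}$. Hence $y=\sum_j\phi(s_j)+o(1)$ and*
$$\dot s_j=u(s_{j-1}-s_j)-\phi(s_j)+o(1). \tag{4}$$
2. *We have $\liminf s_j\ge a_j(\underline D)$ for all $j$.*
3. *There is $J\in\{0,\dots,m\}$ such that $\liminf s_j\ge s_b^*$ for $1\le j\le J$, and*
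$$\limsup s_j\le T_{D^*}(\limsup s_{j-1})\le s_a^*\qquad\text{for } j>J.$$
4. *If $J\ge1$, then $x_j\to0$ for $j<J$, and $\liminf(s_{j-1}-s_j)>0$ for $j>J$.*

*Proof.* See Appendix. ∎

We call the first $J$ tanks *inhibited*. By items 2 and 3,

$$J=0\ \text{ and }\ u=D^*\text{ for large }t\quad\Longrightarrow\quad \xi(t)\to\xi^*. \tag{5}$$

The set $\mathcal M=\{\xi: x_j=s_{in}-s_j,\ 0\le s_j\le s_{in}\text{ for all }j\}$ is positively invariant. On it, (4) holds without remainder.

**Lemma 3.** *Consider a solution in $\mathcal M$ with $0\le u\le D^*$, and let $l\ge1$. If $s_{j-1}(t)\le a_{l-1}^*$ for all $t$ and $s_j(0)\le a_l^*$, then $s_j(t)\le a_l^*$ for all $t$.*

*Proof.* While $a_l^*\le s_j\le s^\diamond$, we have $\dot s_j\le D^*(a_{l-1}^*-a_l^*)-\phi(a_l^*)=0$. ∎

### C. Local residence times

Tank $j$ is at rest when the residence time $1/u$ equals $(s_{j-1}-s_j)/\phi(s_j)$. For a tank fed at concentration $s_{in}$, this ratio is $1/\mu(s_j)$. The next lemma says that when all these ratios are large, the output cannot exceed that of the inhibited equilibrium.

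**Lemma 4.** *Let $1\le p\le m$, $\sigma_1\in[s_b^*,s_{in}]$ and $\sigma_2,\dots,\sigma_p\in(0,s_a^*]$. Put*

$$r_1=\frac1{\mu(\sigma_1)},\qquad r_j=\frac{\sigma_{j-1}-\sigma_j}{\phi(\sigma_j)}\quad(j\ge2).$$

*If $D\in[D_w,D^*]$ and $\min_j r_j\ge1/D$, then $\sigma_j\le T_D^{\,j-1}(\sigma_1)$ for all $j$, and $\sum_{j\le p}\phi(\sigma_j)\le y_b(D)$.*

*Proof.* Let $\hat\sigma_j=T_D^{\,j-1}(\sigma_1)$ for $j\le m$. For $j\ge2$, the hypothesis reads $\sigma_j+\phi(\sigma_j)/D\le\sigma_{j-1}$. Since $\phi$ increases on $[0,s^\diamond]$, this gives $\sigma_j\le T_D(\sigma_{j-1})$. Hence $\sigma_j\le\hat\sigma_j$, and

$$\sum_{j=2}^p\phi(\sigma_j)\le\sum_{j=2}^m\phi(\hat\sigma_j)=D(\sigma_1-\hat\sigma_m).$$

Next, $\mu(\sigma_1)\le D$ gives both $\phi(\sigma_1)\le D(s_{in}-\sigma_1)$ and $\sigma_1\ge s_b(D)$. The latter implies $\hat\sigma_m\ge b_m(D)$. The whole sum is thus at most $D(s_{in}-\hat\sigma_m)\le y_b(D)$. ∎

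The ratios obey a simple equation. Suppose that $\dot s_l=\phi(s_l)(ur_l-1)$ for $l=j-1,j$, where $r_j=(s_{j-1}-s_j)/\phi(s_j)$. Differentiating $r_j$ gives

$$\dot r_j=uA_j\,(r_{j-1}-r_j)+B_j\,(1-ur_j), \tag{6}$$

where

$$A_j=\frac{\phi(s_{j-1})}{\phi(s_j)},\qquad B_j=\frac{\phi(s_j)+\phi'(s_j)(s_{j-1}-s_j)-\phi(s_{j-1})}{\phi(s_j)}.$$

By (2), $B_j\ge0$ when $0<s_j\le s^\diamond$, and $B_j>0$ if moreover $s_{j-1}\ne s_j$.

## IV. Control with quantized measurements

### A. Necessary conditions

**Lemma 5.** *Every stabilizing static law satisfies $D_1\le D_w$, $D^*\in U(y^*)$, and*

$$
\begin{aligned}
\min U(y_a(D))&>D &&\text{for } 0<D<D^*,\\
\max U(y_b(D))&<D &&\text{for } D_w<D\le D^*.
\end{aligned}\tag{7}
$$

*Proof.* Near the total washout state, $u=D_1$. If $D_1>D_w$, that state is locally exponentially stable, which is excluded.

Along a solution converging to $\xi^*$, we eventually have $u\in U(y^*)$. Since $\dot x_1/x_1=\mu(s_1)-u$, the time average of $u$ tends to $D^*$. Thus $D^*\in U(y^*)$.

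Now let $\sigma\in(0,s_{in})$ with $\sigma\ne s_a^*$. If $\mu(\sigma)\in U(P(\sigma))$, then $E(\sigma)$ is a constant closed-loop solution, which is excluded. So $U(P(\sigma))$ lies strictly above or strictly below $\mu(\sigma)$. Both alternatives are open conditions on $\sigma$. Consequently one alternative holds on all of $(0,s_a^*)$, and one on all of $(s_a^*,s_{in})$.

On the first interval, $U(P(\sigma))$ lies above $\mu(\sigma)$, as we see by letting $\sigma\to0$.

For the second, Lemma 1 gives $P(s^\diamond)>y^*>P(s_b^*)$. So $P(\sigma')=y^*$ for some $\sigma'\in(s^\diamond,s_b^*)$. There $D^*\in U(P(\sigma'))$ and $D^*<\mu(\sigma')$. Hence $U(P(\sigma))$ lies below $\mu(\sigma)$ on the second interval. These two facts give (7). ∎

### B. Control design: no tank remains inhibited

We now consider increasing laws, $0<D_1<\dots<D_n=D^*$, under the conditions

$$y_b(D_i)<\underline y_i\quad\text{whenever }D_i\ge D_w, \tag{C1}$$

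$$y_a(D_i)>\overline y_i\quad\text{for }i<n. \tag{C2}$$

For $m=1$ these are the conditions of [1]. Their third condition, $y^*>\overline y_{n-1}$, follows from (C2) and Lemma 1.

**Lemma 6.** *Under (C1), every closed-loop solution starting in the open orthant has $J=0$.*

*Proof.* Suppose $J\ge1$. Set

$$r_J=\frac1{\mu(s_J)},\qquad r_j=\frac{s_{j-1}-s_j}{\phi(s_j)}\quad(j>J).$$

By Lemma 2, these functions are bounded for large $t$. Also $s_{J-1}\to s_{in}$, and

$$\dot s_j=\phi(s_j)(ur_j-1)+o(1)\quad(j\ge J),\qquad y=\sum_{j\ge J}\phi(s_j)+o(1).$$

For $j>J$, the values $\phi(s_j)$ stay away from zero, so (6) holds up to $o(1)$. Its coefficients are bounded, and $A_j\ge-o(1)$. By (2) and item 4 of Lemma 2, there is $\beta>0$ such that $B_j\ge\beta$ for large $t$.

*Step 1: there is $\varepsilon>0$ such that, for large $t$,*

$$u\,\min_{j\ge J}r_j\le1-\varepsilon. \tag{8}$$

Otherwise there are an index $i$ and times $t_l\to\infty$ with $y(t_l)\in I_i$ and $\liminf_l D_i\min_j r_j(t_l)\ge1$. Take a limit point of $\xi(t_l)$. At this point,

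$$1/D_i\le\min_j r_j\le r_J\le1/D_w,$$

so $D_i\ge D_w$. Lemma 4, applied to $(s_J,\dots,s_m)$ with $D=D_i$, gives $y\le y_b(D_i)$. By (C1), $y<\underline y_i$. This contradicts $y\in I_i$.

*Step 2: for large $t$, the minimum in (8) is $r_J$.*

There is nothing to prove if $J=m$. Otherwise, let $q=\min_{j>J}r_j$. This function is locally absolutely continuous, and almost everywhere $\dot q=\dot r_j$ for a minimizing index $j$.

When $q<r_J$, such an index satisfies $r_{j-1}\ge r_j$. Then (6) and (8) give, for large $t$,

$$\dot q\ge\beta\varepsilon/2 .$$

As $q$ is bounded, $q\ge r_J$ must occur at arbitrarily large times.

Suppose next that $-\varepsilon/D^*<q-r_J<0$. Then $ur_J\le uq+\varepsilon\le1$, so $\dot s_J\le o(1)$. Since $1/\mu$ increases beyond $\bar s$, we get $\dot r_J\le o(1)$. Thus, for large $t$,

$$\frac{d}{dt}(q-r_J)\ge\beta\varepsilon/4$$

in this strip. So $q-r_J$ cannot pass from nonnegative to negative values, and eventually $q\ge r_J$.

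*Step 3.* We now have $u\le(1-\varepsilon)\mu(s_J)$ for large $t$. Therefore

$$\dot x_J\ge(\mu(s_J)-u)x_J\ge\varepsilon\mu(s_J)x_J.$$

Since $\liminf\mu(s_J)>0$, the biomass $x_J$ is unbounded. This contradicts Lemma 2. ∎

### C. Global dynamics

**Proposition 1.** *Let $m\ge1$ and $0<D_1<\dots<D_n=D^*$. If (C1) and (C2) hold, the law is stabilizing. Conversely, if the law is stabilizing and no $D_i$ equals $D_w$, then (C1) and (C2) hold.*

*Proof.* Assume (C1) and (C2). Since $y^*>y_a(D_i)>\overline y_i$ for all $i<n$, we have $u=D^*$ near $\xi^*$. Thus $\xi^*$ is Lyapunov stable.

Consider any solution starting in the open orthant. Let $i$ be the smallest index such that $y(t)\in I_i$ at arbitrarily large times. Eventually $u\ge D_i$, so Lemmas 2 and 6 give

$$a_j(D_i)\le\liminf s_j\le\limsup s_j\le a_j^*<s^\diamond .$$

It follows that $\liminf y\ge y_a(D_i)$. By (C2), this forces $i=n$. Hence $u=D^*$ eventually, and (5) gives convergence.

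Conversely, for $i<n$, (7) shows that $y_a(D_i)$ lies in none of $I_1,\dots,I_i$. This gives (C2). For $D_i>D_w$, (7) shows that $y_b(D_i)$ lies in none of $I_i,\dots,I_n$. This gives (C1). ∎

## V. Implementation of the control law: three limits

The growth rates below are expressed through

$$\rho(D)=1+\frac{\mu'(0)s_{in}}{D},\qquad \rho_*=\rho(D^*),\qquad \rho_w=\rho(D_w)=2+\frac{s_{in}}{k_S}+\frac{s_{in}^2}{k_Sk_I}.$$

**Lemma 7.** *Uniformly on $[D_w,D^*]$, as $m\to\infty$,*

$$\rho(D)^m a_m(D)\to K_a(D),\qquad \rho(D)^m b_m(D)\to K_b(D).$$

*The limits are continuous, $0<K_a<K_b$, and $K_b(D_w)=\rho_wK_a(D_w)$.*

*Proof.* See Appendix. ∎

### A. Number of regions

Put $d_1=D_w$. As long as $y_a(d_i)\le y_b(D^*)$, define $d_{i+1}\in(d_i,D^*]$ by

$$y_b(d_{i+1})=y_a(d_i). \tag{9}$$

The recursion stops, because $y_a-y_b$ has a positive minimum on $[D_w,D^*]$. Let $L$ be the first index with $y_a(d_L)>y_b(D^*)$.

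**Proposition 2.** *The least number of regions of a stabilizing static law is $N_m=L+1$. For $m\ge2$,*

$$N_m\ge1+\Big(\frac{s_{in}}{a_{m-1}^*}-1\Big)\ln\frac{D^*}{D_w}. \tag{10}$$

*As $m\to\infty$,*

$$N_m\sim\frac{s_{in}\,\rho_w}{K_a(D_w)(\rho_w-1)^2}\;\frac{\rho_w^{\,m}}{m}. \tag{11}$$

*Proof.* **Lower bound.** For $i<L$, (7) and (9) give $U(y_a(d_i))\subset(d_i,d_{i+1})$. So the law has a rate in each of these $L-1$ disjoint intervals. By Lemma 5, it also has a rate at most $d_1$, and a rate at least $D^*\ge d_L$. It therefore uses at least $L+1$ distinct rates.

**Construction.** Put $D_{L+1}=D^*$ and $d_0=0$. For $i=L,\dots,1$ in turn, choose $D_i\in(d_{i-1},d_i)$ such that

$$y_b(D_{i+1})<y_a(D_i).$$

This is possible by continuity, provided $y_b(D_{i+1})<y_a(d_i)$. That inequality holds for $i=L$ by the definition of $L$. For $i<L$, it follows from $D_{i+1}<d_{i+1}$ and (9).

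Now take thresholds $\overline y_i=\underline y_{i+1}$ slightly below $y_a(D_i)$. They are increasing and satisfy (C1) and (C2). Proposition 1 applies.

**Estimates.** Put $d_{L+1}=D^*$ and $h_i=\ln(d_{i+1}/d_i)$. For $1\le i\le L$,

$$h_i\le\ln\frac{s_{in}-a_m(d_i)}{s_{in}-b_m(d_{i+1})}, \tag{12}$$

with equality when $i<L$. Since $b_m(d_{i+1})\le a_{m-1}^*$, we get $h_i\le a_{m-1}^*/(s_{in}-a_{m-1}^*)$. Summing over $i$ proves (10).

In particular, $h_i=O(\rho_*^{-m})$ uniformly in $i$, so $m\max_i h_i\to0$. Thus $\rho(D)^m$, $K_a(D)$ and $K_b(D)$ vary only by factors tending to one on each $[d_i,d_{i+1}]$. By Lemma 7, uniformly for $D$ in that interval, the right side of (12) is asymptotic to

$$\frac{K_b(D)-K_a(D)}{s_{in}}\,\rho(D)^{-m}.$$

Consider the integral

$$\int_{D_w}^{D^*}\frac{s_{in}\,\rho(D)^m}{K_b(D)-K_a(D)}\,\frac{dD}{D}.$$

Each interval $[d_i,d_{i+1}]$ with $i<L$ contributes an amount tending uniformly to one. The last interval contributes a bounded amount. Hence $N_m$ is asymptotic to this integral.

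Finally, $\rho$ is decreasing and $\rho'/\rho=-(\rho-1)/(\rho D)$. Laplace's method at the endpoint $D_w$, together with $K_b(D_w)=\rho_wK_a(D_w)$, gives (11). ∎

### B. Recovery time

Adding regions does not make the controller fast. The reason is that (7) forces the substrate supply $us_{in}$ to exceed the total consumption $y$. Accumulated substrate can then decrease no faster than it leaves through the outlet, where its concentration is exponentially small.

**Lemma 8.** *The sum $\sum_{j=2}^mT_{\mu(\sigma)}^{\,j-1}(\sigma)$ is nondecreasing in $\sigma\in[s_b^*,s_{in}]$.*

*Proof.* See Appendix. ∎

**Proposition 3.** *Let $m\ge2$. Consider a stabilizing static law with any number of regions and all $D_i\le D^*$. For every solution starting at $E(\sigma)$, with $s_b^*<\sigma<s_{in}$, the first time $\tau$ at which $s_1=s_b^*$ satisfies*

$$\tau\ge\frac{\sigma-s_b^*}{D^*a_{m-1}^*}\sim\frac{\sigma-s_b^*}{D^*K_a(D^*)}\,\rho_*^{\,m-1}. \tag{13}$$

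*Proof.* The solution stays in $\mathcal M$. By Lemma 3, $s_j\le a_{j-1}^*$ for $j\ge2$.

Let $r_1=1/\mu(s_1)$, define $r_j$ as in (6) for $j\ge2$, and put $v_j=r_j-1/D^*$. Initially all $r_j$ equal $1/\mu(\sigma)$, so $v_j(0)>0$. On $[0,\tau]$ we have $v_1\ge0$. As $u\le D^*$ and $B_j\ge0$, equation (6) gives

$$\dot v_j\ge uA_jv_{j-1}-u(A_j+B_j)v_j .$$

By induction, every $v_j$ is nonnegative on $[0,\tau]$.

Lemma 4 now gives $0<y\le y_b(D^*)<y^*$ on $[0,\tau]$. At each such time, write $y=y_a(D)$ with $D<D^*$. By (7), $u>D$, and so $y<us_{in}$. The total substrate $S=\sum_js_j$ therefore satisfies

$$\dot S=u(s_{in}-s_m)-y\ge-us_m\ge-D^*a_{m-1}^* .$$

At time $\tau$, Lemma 4 also gives $s_j\le b_j(D^*)$ for all $j$. By Lemma 8, $S(0)-S(\tau)\ge\sigma-s_b^*$. The bound follows, and its asymptotic form comes from Lemma 7. ∎

### C. Overlaps, for controllers with memory

A *sampled-data controller* reads the sensor at times $0=t_0<t_1<\dots\to\infty$, which it may choose adaptively. Between readings it applies a measurable input with values in $[0,D^*]$. Its choices are arbitrary deterministic functions of the past readings.

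We say that it *succeeds* if $\xi(t)\to\xi^*$ for every initial state in the open orthant and every admissible sequence of readings.

**Proposition 4.** *Let $m\ge2$ and $\delta\ge0$.*

1. *If $\delta>\phi(a_m^*)$ and all overlaps are at least $\delta$, no sampled-data controller succeeds, whatever the number of regions.*
2. *If $\delta<y^*-y_b(D^*)$, some sampled-data controller succeeds with two suitably placed regions of overlap $\delta$.*

*Both thresholds are asymptotic to positive constants times $\rho_*^{-m}$.*

*Proof.* The last assertion follows from Lemma 7.

**1. Impossibility.** For any input, let $\xi^A$ be the solution starting at $\xi^*$. Let $\xi^B$ be the shifted solution: its first tank stays at $(s_{in},0)$, and its tank $j$ copies tank $j-1$ of $\xi^A$. By Lemma 3,

$$0\le y^A-y^B=\phi(s_m^A)\le\phi(a_m^*).$$

Put $\eta=\min\{\delta-\phi(a_m^*),\,\delta/2\}$. At each reading, let the sensor return the largest $i$ with $\underline y_i\le\max(0,y^B-\eta)$. By the overlap assumption,

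$$I_i\supset[\max(0,y^B-\eta),\ y^B-\eta+\delta].$$

So $I_i$ contains $y^A$, and also every nonnegative number within $\eta$ of $y^B$.

These readings determine an input $u(\cdot)$, and they are admissible for $\xi^A$. If the controller succeeds, then $\xi^A\to\xi^*$. As in Lemma 5, it follows that $t^{-1}\int_0^tu\to D^*$.

Apply the same input to the solution $\xi^C$ obtained from $\xi^B(0)$ by starting the first tank at $(s_{in}-\epsilon,\epsilon)$. This initial state is in the open orthant. Fix $\gamma\in(0,s_{in}-s_b^*)$, so that $\mu(s_{in}-\gamma)<D^*$. While $x_1^C\le\gamma$,

$$x_1^C(t)\le\epsilon\exp\Big(\mu(s_{in}-\gamma)\,t-\int_0^tu\Big)\le C\epsilon e^{-ct},$$

with $C,c>0$ independent of $\epsilon$. For small $\epsilon$, this bound holds for all time.

Let $e_j=|s_j^C-s_j^B|$, so that $e_1=x_1^C$. For $j\ge2$, Lemma 3 keeps both concentrations in $[0,s_a^*]$, where $\phi$ increases. Hence $\dot e_j\le u(e_{j-1}-e_j)$, and summing gives

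$$\sum_{j\ge2}e_j(t)\le D^*\int_0^\infty x_1^C\,dt=O(\epsilon).$$

For small $\epsilon$, we thus have $|y^C-y^B|\le\eta$ at all times. The same readings are admissible for $\xi^C$, so $\xi^C$ is a closed-loop trajectory. But $x_1^C\to0$, and the controller does not succeed.

**2. Construction.** We use restarts of increasing length, in the spirit of the supervision suggested in [1]. Choose

$$y_b(D^*)<\underline y_2\le\overline y_1<y^*,\qquad \overline y_1-\underline y_2=\delta,$$

and fix $D_1\in(0,D_w)$. Apply $D_1$ until time 2, then proceed in stages. A stage starting at an integer time $\theta$ applies $D_1$ until time $\theta^2$, and $D^*$ afterwards. It ends at the first integer time, at least $2\theta^2$, at which the reading is 1. The next stage starts then.

Suppose there are infinitely many stages, with starting times $\theta_l$. If $J\ge1$, then $\mu(s_1)\ge D_w-o(1)$. For large $l$ this gives

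$$\ln x_1(\theta_l^2)\ge\ln x_1(0)-D^*\theta_l+\tfrac12(D_w-D_1)(\theta_l^2-\theta_l),$$

which contradicts boundedness. So $J=0$, and the state approaches the compact set

$$\mathcal K=\{\xi\in\mathcal M: a_j(D_1)\le s_j\le a_j^*\text{ for all }j\}.$$

By Lemma 3 and (5), $\mathcal K$ lies in the basin of $\xi^*$ for $u=D^*$. Since $\xi^*$ is asymptotically stable, a neighborhood of $\mathcal K$ is attracted uniformly. For large $l$, we therefore have $y>\overline y_1$ from time $2\theta_l^2$ onward in stage $l$. That stage never ends, which is a contradiction.

So there is a last stage. Eventually $u=D^*$, and $y\ge\underline y_2$ at all large integer times. Suppose $J\ge1$. Then

$$\dot s_J=(D^*-\mu(s_J))(s_{in}-s_J)+o(1).$$

By the crossing rule in the Appendix, $s_J$ converges to some $\sigma\in\{s_b^*,s_{in}\}$. Lemma 2 gives $\limsup s_j\le T_{D^*}^{\,j-J}(\sigma)$ for $j>J$. Applying Lemma 4 to this bounding profile, with $D=D^*$, yields

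$$\limsup y\le y_b(D^*)<\underline y_2,$$

a contradiction. Thus $J=0$, and (5) concludes the proof. ∎

### D. Numerical example

We take the values of [1]: $\bar\mu=0.74$ d⁻¹, $k_S=0.59$ g/L, $k_I=16.4$ g/L, $s_{in}=30$ g/L and $D^*=0.47$ d⁻¹. They give

$$D_w\approx0.2597,\qquad s_b^*\approx8.248,\qquad \rho_w\approx145.9,\qquad \rho_*\approx81.1,$$

and

$$a_1^*<1.174,\qquad a_2^*<0.0149,\qquad a_3^*<1.84\times10^{-4}.$$

For one tank, $y_a(d_1)\approx7.71$, $y_b(D^*)\approx10.22$, $d_2\approx0.420$ and $y_a(d_2)\approx12.3$. Hence $N_1=3$. Table I evaluates our bounds for longer chains.

**Table I.** Bounds for the parameters of [1], rounded conservatively.

| $m$ | Regions needed, by (10) | Recovery time from $\sigma=25$ g/L, by (13) | Overlap, relative to $y^*$, that defeats every sampled-data controller |
|---|---|---|---|
| 2 | at least 16 | over 30 days | 3.9% |
| 3 | over 1,100 | over 6 years | 0.05% |
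| 4 | over 96,000 | over 500 years | 0.0007% |

These delays are due to the feedback and not to the plant. From the same initial state, the constant rate $u=0.19$ d⁻¹ gives $\dot x_1/x_1\ge0.1$ d⁻¹ until $s_1=s_b^*$. That level is reached in less than 15 days, for every $m$.

The uncertain sensor of [1] has smallest overlap $0.2\times4/3\approx0.27$ in the units of that paper. In the same units, the threshold of Proposition 4(1) for two tanks is $(11/30)\,\phi(a_2^*)\approx0.20$. So this sensor, which suffices for one tank, defeats every sampled-data controller in our class for two.

The cost disappears if the gas of the first tank is measured separately. That tank is then a closed loop with $m=1$, and $N_1$ regions stabilize it. By (5), the rest of the chain follows.

## VI. Conclusion

For equal Haldane tanks in series, and set points satisfying (3), the staircase construction of [1] remains valid. With suitably placed thresholds, it uses the fewest regions of any static law. That number grows like $\rho_w^m/m$, so the small sensor requirements found in [1] depend on perfect mixing.

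When the dilution is bounded by $D^*$, additional regions do not prevent exponentially slow recovery under a static law. Memory reduces the number of regions to two, but the sensor must still be exponentially accurate. A separate measurement on the first tank removes the dependence of the sensor on $m$. We have not treated unequal volumes, back-mixing or mortality, and Propositions 3 and 4 do not cover controllers that exceed $D^*$.

## Appendix

### Proof of Lemma 1

Continuity and $y_a(0^+)=0$ are immediate. We have $y_a=\sum_j\phi(a_j)$, where each $a_j$ lies in $(0,s^\diamond]$ and is nondecreasing in $D$. Since $a_1$ is strictly increasing, so is $y_a$.

For $y_b$, put $F_j(D)=D(s_{in}-b_j(D))$. Then $F_1$ is strictly increasing, because $s_b$ decreases. For $j\ge2$, we have $F_j=F_{j-1}+\phi(b_j)$ and $b_j<s^\diamond$.

Let $D<D'$ and suppose $F_{j-1}(D)<F_{j-1}(D')$. If $b_j(D')\ge b_j(D)$, the recurrence gives $F_j(D)<F_j(D')$. If $b_j(D')<b_j(D)$, the definition of $F_j$ gives the same conclusion. By induction, $y_b=F_m$ is strictly increasing. ∎

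### Proof of Lemma 2

We use an elementary *crossing rule*. Let $f$ be locally absolutely continuous. Suppose that, for large $t$, $\dot f\ge\eta>0$ whenever $f$ is in a fixed neighborhood of $c$. Then $f$ crosses that neighborhood at most once more, and in finite time. So $c$ is not a limit value of $f$. The same holds if $\dot f\le-\eta$.

**Item 1.** The open orthant is invariant. The sums $z_j=s_j+x_j$ satisfy $\dot z_j=u(z_{j-1}-z_j)$, with $z_0=s_{in}$. Since $u\ge\underline D$, they converge to $s_{in}$.

**Item 2.** Put $\ell_j=\liminf s_j$. If $\ell_j<T_{\underline D}(\ell_{j-1})$, then

$$\underline D(\ell_{j-1}-\ell_j)>\phi(\ell_j)\ge0.$$

By (4), the crossing rule applies to $s_j$ at $\ell_j$, which is absurd. Thus $\ell_j\ge T_{\underline D}(\ell_{j-1})$, and induction gives the claim.

**Item 3.** Let $c\in(s_a^*,s_b^*)$, so that $\mu(c)>D^*$. We have

$$\dot x_j\ge(\mu(s_j)-D^*)x_j,\qquad s_j=s_{in}-x_j+o(1).$$

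The crossing rule applies to $x_j$ at $s_{in}-c$. So $c$ is not a limit value of $s_j$. The limit values form an interval, and therefore either $\liminf s_j\ge s_b^*$ or $\limsup s_j\le s_a^*$.

Put $\Lambda_j=\limsup s_j$. From $\dot s_j\le u(s_{j-1}-s_j)$ we get $\Lambda_j\le\Lambda_{j-1}$. The tanks satisfying the first alternative thus form an initial segment $1,\dots,J$.

Let $j>J$, so that $\Lambda_j\le s_a^*$. If $\Lambda_j>T_{D^*}(\Lambda_{j-1})$, then

$$D^*(\Lambda_{j-1}-\Lambda_j)<\phi(\Lambda_j).$$

By (4), the crossing rule applies to $s_j$ at $\Lambda_j$, which is again absurd.

**Item 4.** For $2\le j\le J$, let $\omega_j=x_j/x_{j-1}$, and put $1/\omega_1=0$. Then

$$\dot\omega_j=u+\omega_j\Big(\mu(s_j)-\mu(s_{j-1})-\frac{u}{\omega_{j-1}}\Big).$$

We show by induction that $\omega_j\to\infty$. Assume $1/\omega_{j-1}\to0$.

If $\omega_j\le1$ for all large $t$, then $\dot x_j\ge\mu(s_j)x_j$, and $x_j$ is unbounded. So $\omega_j>1$ at arbitrarily large times.

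When $\omega_j\ge1$, we have $s_j\le s_{j-1}+o(1)$. Both concentrations eventually exceed $\bar s$, so $\mu(s_j)-\mu(s_{j-1})\ge-o(1)$. For any fixed $M$ and large $t$, it follows that $\dot\omega_j\ge\underline D/2$ whenever $1\le\omega_j\le M$. Hence $\liminf\omega_j\ge M$. This proves $\omega_j\to\infty$, and thus $x_{j-1}\to0$.

Finally, put $\Delta_j=s_{j-1}-s_j$. If $J<m$, item 3 gives $\liminf\Delta_{J+1}\ge s_b^*-s_a^*>0$. For $j\ge J+2$, equation (4) and the mean value theorem give

$$\dot\Delta_j=u\Delta_{j-1}-(u+\phi'(\zeta))\Delta_j+o(1),$$

where $0\le\phi'(\zeta)\le\phi'(0)$ for large $t$. If $\liminf\Delta_{j-1}>0$, then for some $\eta>0$ and large $t$ we have $\dot\Delta_j\ge\eta$ whenever $\Delta_j\le\eta$. So $\liminf\Delta_j>0$, and induction completes the proof. ∎

### Proof of Lemma 7

This is the classical Koenigs construction, with a parameter. The function

$$g(p)=\frac{\phi(p)}p=\frac{\bar\mu(s_{in}-p)}{k_S+p+p^2/k_I}$$

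is smooth, positive and decreasing on $[0,s^\diamond]$. We have $\rho(D)=1+g(0)/D$ and

$$T_D(s)=\frac{s}{1+g(T_D(s))/D}.$$

The iterates of $T_D$ therefore tend to zero geometrically, uniformly on $[D_w,D^*]\times[0,s_{in}]$. Hence

$$\rho(D)^jT_D^{\,j}(s)=s\prod_{l=1}^j\frac{D+g(0)}{D+g(T_D^{\,l}(s))}$$

converges uniformly to a continuous function $K(D,s)$. Each factor is at least one and is nondecreasing in $s$. So $K(D,s)$ is positive for $s>0$ and strictly increasing in $s$.

The required limits are

$$K_a(D)=K(D,s_{in})=\rho(D)K(D,s_a(D)),\qquad K_b(D)=\rho(D)K(D,s_b(D)).$$

The stated properties follow from $s_a(D)<s_b(D)$ and $s_b(D_w)=s_{in}$. ∎

### Proof of Lemma 8

Write $\hat s_j=T_{\mu(\sigma)}^{\,j-1}(\sigma)$, $\Delta_j=\hat s_{j-1}-\hat s_j>0$ and $p_j=d\hat s_j/d\sigma$. Differentiating $\mu(\sigma)\Delta_j=\phi(\hat s_j)$ gives $p_1=1$ and, for $j\ge2$,

$$p_j=\gamma_j\Big(p_{j-1}+\frac{\mu'(\sigma)}{\mu(\sigma)}\Delta_j\Big),\qquad \gamma_j=\frac{\mu(\sigma)}{\mu(\sigma)+\phi'(\hat s_j)}.$$

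For $j\ge2$, the $\hat s_j$ decrease within $(0,s^\diamond)$. By concavity of $\phi$, the $\gamma_j$ are positive and decreasing. Thus the numbers $H_j=\sum_{l=j}^m\gamma_j\cdots\gamma_l$ satisfy $H_j\le H_2$.

Since $\mu'(\sigma)<0$ and $\sum_{j\ge2}\Delta_j\le\sigma$,

$$\sum_{j=2}^mp_j=H_2+\frac{\mu'(\sigma)}{\mu(\sigma)}\sum_{j=2}^m\Delta_jH_j\ \ge\ H_2\Big(1+\frac{\sigma\mu'(\sigma)}{\mu(\sigma)}\Big)=H_2\,\frac{2k_S+\sigma}{k_S+\sigma+\sigma^2/k_I}>0.\qquad∎$$
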